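# Sharp Error Bounds for Derandomized Knockoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derandomized knockoffs runs the $v$-knockoffs filter $M$ times and reports the features selected in at least a fraction $\eta$ of the runs. We determine how far its error guarantees can be improved when $v$ is an integer. The main tool is a realization theorem: for independent continuous features, every joint law of sign-symmetric statistics is produced by valid, conditionally independent knockoff runs. We deduce the exact worst-case per family error rate (PFER) for every $M$. As $M\to\infty$, we also obtain all limiting laws of the number of false discoveries and the exact worst-case $k$ family-wise error rate ($k$-FWER). Finally, we study independent Gaussian features and the cross-validated Lasso, with a constant fraction of strong signals and $n\gg p\log^2p$. In this setting, for a suitable signal fraction, a strict majority vote comes arbitrarily close to the worst-case PFER inflation as $v$ grows. For large $M$ and $v$, it can make nearly twice as many false discoveries as a single run.

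## 1 Introduction

Model-X knockoffs (Barber and Candès, 2015; Candès et al., 2018) compares each feature with a random synthetic control, so its output depends on the random seed. Ren, Wei and Candès (2020), henceforth RWC, reduce this dependence by a vote. They repeat the procedure of Janson and Su (2016), which makes at most $v$ false discoveries on average, and keep the features whose selection frequency is at least $\eta$. They prove that the vote has PFER at most $v/\eta$, refine this bound for a given number $M$ of runs, and derive bounds on the $k$-FWER.

RWC regard these assumption-free bounds as conservative. They tune the method with smaller bounds, which hold under shape conditions on the null selection frequencies and on the number of false discoveries. In their Section 3.1 they write that they would be surprised to see a null feature that is more likely to win a majority vote than to be selected in one run.

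There is a reason to hope that better bounds hold automatically. The runs share one data set, and each knockoff copy is tied to it by $2^p$ swap symmetries. We ask whether this structure restricts the vote, and whether the worst case can occur with standard samplers and statistics.

**An overview of our contributions.**

- The swap symmetries impose no constraint across runs beyond the coin-flip property of each run (Theorem 1). We prove this for independent continuous features, using secret sharing.
- The refined PFER bound of RWC is the exact worst case for every integer $v$, every $M$ and every $\eta$ (Theorem 2).
- We characterize the limiting laws of the number of false discoveries (Theorem 3). This gives a $k$-FWER bound that holds for every $M$, improves the convex-function bounds of RWC, and is exact as $M\to\infty$ (Corollary 2).
- For a strict majority vote and large $v$, the worst-case PFER is approached with Gaussian knockoffs and the cross-validated Lasso, in a linear model with dense strong signals and $n\gg p\log^2p$ (Theorem 4). This is an example of the kind RWC did not expect.

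## 2 A framework for lower bounds

**Knockoffs.** The data $(\mathbf X,\mathbf Y)$ are $n$ i.i.d. copies of $(X,Y)$, with $X\in\mathbb R^p$. Feature $j$ is *null*, written $j\in\mathcal H_0$, if $Y$ is independent of $X_j$ given $X_{-j}$. A *valid sampler* draws $\tilde X$ from $X$, row by row and without using $Y$, so that exchanging $X_j$ with $\tilde X_j$ preserves the law of $(X,\tilde X)$ for every $j$. A *flip-sign statistic* is a function $W=w(\mathbf X,\tilde{\mathbf X},\mathbf Y)\in\mathbb R^p$ for which this exchange negates $W_j$ and fixes the other coordinates.

Call a random vector *sign-symmetric* if negating any of its coordinates preserves its law. Given $|W|$ and the non-null coordinates, the signs of the nonzero null $W_j$ are i.i.d. and fair (Candès et al., 2018, Lemma 3.3). In particular, $W$ is sign-symmetric when all features are null.

**Derandomized knockoffs.** Throughout, $v\ge1$ is an integer and $\eta\in(0,1]$. The $v$-knockoffs filter reads the $W_j$ in decreasing order of magnitude and selects the positive ones until it has met $v$ negative ones. Let $Z\sim\mathrm{NB}(v,1/2)$ count the heads before the $v$-th tail of a fair coin. The number of false discoveries of the filter is stochastically dominated by $Z$ (Janson and Su, 2016; RWC, Lemma 1).

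Let $\hat S^1,\dots,\hat S^M$ come from runs that are independent given the data, and set
$$
\Pi_j=\frac1M\sum_{m=1}^M\mathbf 1\{j\in\hat S^m\},\qquad \hat S=\{j:\Pi_j\ge\eta\},\qquad V=|\hat S\cap\mathcal H_0|,\qquad V_m=|\hat S^m\cap\mathcal H_0|.
$$
The PFER is $\mathbb EV$ and the $k$-FWER is $\mathbb P(V\ge k)$. An *instance* consists of $n$, $p$, a law for $(X,Y)$, one valid sampler and one flip-sign statistic. All runs of an instance use that sampler and that statistic.

**A realization theorem.** It is easy to write down sign-symmetric vectors on which a vote behaves badly. The next result turns such vectors into knockoff statistics.

**Theorem 1.** *Let $X_1,\dots,X_p$ be independent with atomless laws, and let $n$ and the law of $Y\mid X$ be arbitrary. Let $D$ be a random element of a standard Borel space. There is a measurable map $d$ with $d(X)\overset{d}{=}D$ and the following property.*

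*Let $\kappa$ be any Markov kernel such that $W^\circ\sim\kappa(\cdot\mid D)$ is marginally sign-symmetric. Then some valid sampler and flip-sign statistic satisfy*
$$
W\mid(\mathbf X,\mathbf Y)\ \sim\ \kappa\big(\cdot\mid d(X^{(1)})\big),
$$
*where $X^{(1)}$ is the first row of $\mathbf X$.*

The proof is in Appendix A.1. The difficulty is that all $2^p$ swaps of $(X,\tilde X)$ are equally plausible as the true features. Each must therefore carry its own value of $D$, although they have coordinates in common. We split each of these values into $p$ shares, one per feature. The observed $X$ then reveals its own value and nothing about the others.

**Corollary 1.** *Suppose the features are independent and atomless, and $Y$ is independent of $X$.*

*(a) If the sampler and statistic may vary across runs, a law for $(W^1,\dots,W^M)$ is attainable if and only if each $W^m$ is sign-symmetric.*

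*(b) If they are common to all runs, a law is attainable if and only if it is a mixture of i.i.d. laws and $W^1$ is sign-symmetric.*

Necessity is the coin-flip property, together with conditional independence in (b). For sufficiency, take $D=(W^1,\dots,W^M)$ in (a), and let $D$ be the mixing variable in (b).

**Connections to prior literature.** Voting on selections comes from stability selection (Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013). Ren and Barber (2024) average e-values over runs to control the false discovery rate. Fischer and Sechidis (2025) allow the parameters of both derandomized procedures to be chosen after seeing the data. These analyses use only the coin-flip property of each run, and Corollary 1 shows that under the global null there is in general no further constraint to use. The simultaneous knockoffs of Gimenez and Zou (2019) avoid this conclusion by sampling the copies jointly.

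A factor of two is familiar from averaging arbitrarily dependent p-values (Rüschendorf, 1982; Vovk and Wang, 2020) and from voting on confidence sets (Gasparin and Ramdas, 2024). The closest counterexample we know is that of Nir and Keinan (2026, Appendix A.3). They show that voting can destroy false discovery rate control for an abstract selector, and point out that their selector is not a model-X construction. Every example below is one.

## 3 Theoretical limits: the PFER

Put
$$
r=\lceil\eta M\rceil,\qquad b(q)=\mathbb P\big(\mathrm{Bin}(M,q)\ge r\big),\qquad \gamma=\sup_{0<q\le1}\frac{b(q)}q .
$$
For any instance, let $q_j=\mathbb P(j\in\hat S^1\mid\mathbf X,\mathbf Y)$. As RWC observe in their Section 3.3,
$$
\mathbb EV=\sum_{j\in\mathcal H_0}\mathbb E\,b(q_j)\le\gamma\,\mathbb EV_1\le\gamma v. \tag{1}
$$

**Theorem 2.** *For every integer $v\ge1$, every $M$ and every $\eta$, the supremum of $\mathbb EV$ over all instances is $\gamma v$. It tends to $v/\eta$ as $M\to\infty$.*

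The lower bounds in this section and the next use the same instances. The data determine a pool of null features. Each run selects a random part of the pool, together with some other features that almost never recur.

**Lemma 1.** *Let $0\le N\le K$ be integer-valued random variables with $N\le_{\rm st}Z$. For $k\ge1$ in the support of $K$, put $a_k=\mathbb E[N\mid K=k]/k$. For every $n$ and $p$ there is an instance with i.i.d. $\mathcal N(0,1)$ features, all null, and a set $\mathcal P\subset[p]$ determined by the data, such that as $p\to\infty$:*

*(i) the law of $|\mathcal P|$ converges to that of $K$ in total variation;*

*(ii) for each $k$ in the support of $K$, given any data with $|\mathcal P|=k$, a run selects each member of $\mathcal P$ with a common probability $a_{k,p}\to a_k$, and each other feature with probability $O(1/p)$.*

The lemma follows from Theorem 1 and is proved in Appendix B.1.

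To prove Theorem 2, fix $q\in(0,1]$ and take
$$
G\sim\mathrm{Gamma}(v,1),\qquad K\mid G\sim\mathrm{Poisson}(G/q),\qquad N\mid K,G\sim\mathrm{Bin}(K,q). \tag{2}
$$
Then $N\mid G\sim\mathrm{Poisson}(G)$, so $N\overset d=Z$. Also $a_k=q$ for every $k$. Lemma 1 and Fatou's lemma give
$$
\liminf_{p\to\infty}\mathbb EV\ge b(q)\,\mathbb EK=v\,b(q)/q .
$$
The supremum over $q$ matches (1). Finally, $\gamma\le1/\eta$ by Markov's inequality, while $b(q)\to1$ as $M\to\infty$ if $q>\eta$ or $q=1$. Hence $\gamma\to1/\eta$. ∎

For the default of RWC, $M=31$ and $\eta=1/2$, numerical evaluation gives $\gamma\approx1.48$, attained near $q=0.635$.

## 4 Theoretical limits: the $k$-FWER

### 4.1 The possible laws of the number of false discoveries

**Definition 1.** The law of a nonnegative integer $K$ is *feasible* if $K$ can be coupled with an integer $N$ so that
$$
0\le N\le K,\qquad \mathbb E[N\mid K]\ge\eta K,\qquad N\le_{\rm st}Z. \tag{3}
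$$

**Theorem 3.** *Fix an integer $v\ge1$ and $\eta\in(0,1]$.*

*(a) The law of $V$ is feasible for every $M$ and every instance. This remains true if the sampler and statistic vary across runs.*

*(b) Given a feasible law and $\epsilon>0$, for every sufficiently large $M$ there is an instance in which the law of $V$ is within $\epsilon$ of it in total variation.*

For (a), choose a run $I$ uniformly and independently of everything else, and put $N=|\hat S^I\cap\hat S\cap\mathcal H_0|$. Then $N\le V$ and $N\le V_I\le_{\rm st}Z$. Given all the selected sets, the mean of $N$ is $\sum_{j\in\hat S\cap\mathcal H_0}\Pi_j\ge\eta V$. Part (b) is proved in Appendix A.2.

One consequence concerns variability. The law (2) with $q=\eta=1/2$ is feasible and has variance $6v$, whereas $Z$ has variance $2v$. A vote can thus raise the variance of the number of false discoveries, even though it removes the dependence on the seed.

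### 4.2 The exact assumption-free guarantee

**Corollary 2.** *For an integer $k\ge1$, let*
$$
\alpha_k=\min\left\{1,\ \min_{t\in\mathbb Z,\ 0\le t<\eta k}\ \frac{\sum_{i=t+1}^k\mathbb P(Z\ge i)}{\eta k-t}\right\}.
$$
*Then $\mathbb P(V\ge k)\le\alpha_k$ for every $M$ and every instance. The supremum of $\mathbb P(V\ge k)$ over instances tends to $\alpha_k$ as $M\to\infty$.*

The proof is in Appendix A.3.

The assumption-free case of Corollary 1 of RWC bounds the $k$-FWER by $\mathbb E\varphi(Z/\eta)/\varphi(k)$, where $\varphi$ is convex, nonnegative and nondecreasing. Appendix A.3 also shows that every such bound exceeds $\alpha_k$ when $\alpha_k<1$. The gain comes from truncating $Z$ at $k$, since one run can cast at most $k$ votes for $k$ given features.

Table 1 evaluates the bounds at values of $(v,\eta)$ that RWC propose, under their shape conditions, for a target level of $0.1$.

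| $k$ | $v$ | $\eta$ | Best convex-function bound, capped at 1 | Worst case $\alpha_k$ |
|---|---|---|---|---|
| 1 | 1 | 0.95 | 1 | 0.526 |
| 2 | 1 | 0.81 | 0.617 | 0.403 |
| 5 | 1 | 0.5 | 0.333 | 0.313 |
| 10 | 2 | 0.5 | 0.219 | 0.215 |

*Table 1. The last column is the supremum of the $k$-FWER over all instances and all $M$.*

## 5 Application to the cross-validated Lasso

The samplers and statistics above are artificial. We now use standard ones.

**Setting.** Let $\mathbf X$ have i.i.d. $\mathcal N(0,1)$ entries, and let each knockoff matrix be an independent copy of $\mathbf X$. Let
$$
\mathbf Y=\mathbf X\beta+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,I_n).
$$
For a fixed $\pi\in(0,1)$, the vector $\beta$ has $\lfloor\pi p\rfloor$ nonzero entries, each satisfying $\sqrt n|\beta_j|\ge\log p$. On a set $I$ of rows, the Lasso minimizes
$$
\frac1{2|I|}\big\|\mathbf Y_I-[\mathbf X,\tilde{\mathbf X}]_I\,\theta\big\|^2+\frac\lambda{\sqrt n}\|\theta\|_1 .
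$$
Each run chooses $\hat\lambda$ by $L$-fold cross-validation, with $L\ge2$ fixed folds of equal size. That is, $\hat\lambda$ is the smallest minimizer over $[0,\infty)$ of the total held-out squared error. The run then refits on all rows and uses the Lasso coefficient difference $W_j=|\hat\theta_j|-|\hat\theta_{j+p}|$.

Let $g\sim\mathcal N(0,1)$, $\psi(x)=\mathbb E(|g|-x)_+$ and $\sigma^2=L/(L-1)$. Define $\tau>0$, $\lambda_*$ and $q$ by
$$
\pi\tau=(2-\pi)\psi(\tau),\qquad\lambda_*=\sigma\tau,\qquad q=\mathbb P(|g|\le\lambda_*). \tag{4}
$$

**Theorem 4.** *In this setting, fix $v,M,\eta,L,\pi$, and let $p\to\infty$ with $p\log^2p/n\to0$.*

*(a) With probability tending to one, every run selects every non-null feature.*

*(b) $V$ converges in law to a mixed Poisson variable $V_\infty$, and*
$$
\mathbb EV\to\mathbb EV_\infty=\frac1q\int_0^\infty b\big(q\,\mathbb P(G>u)\big)\,du,\qquad G\sim\mathrm{Gamma}(v,1). \tag{5}
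$$

*(c) As $v\to\infty$, $V_\infty/v\to b(q)/q$ in probability. For every $v$,*
$$
\left|\frac{\mathbb EV_\infty}{v}-\frac{b(q)}q\right|\le\frac{b(q)}q\sqrt{\frac Mv}.
$$

*(d) Every $q\in[1/2,1)$ arises from some $\pi\in(0,1)$. If $r>M/2$, then*
$$
\sup_\pi\ \lim_{v\to\infty}\ \lim_{p\to\infty}\ \frac{\mathbb EV}{v}=\gamma .
$$

The proof is in Appendix A.4, and the mechanism is simple. The nulls most correlated with the noise are the same in every run, and their Lasso coefficients are nearly tied. Such a null stays among the leading nulls when the coefficient of its knockoff is zero, which happens with probability $q$. A run therefore selects a fraction $q$ of a fixed pool of about $v/q$ nulls. If $q$ is a little above $1/2$, a majority vote over many runs recovers almost the whole pool. It then reports nearly $2v$ nulls, and by (a) it gains no power.

The null features are exchangeable here. Hence the ratio $\mathbb P(\Pi_j\ge\eta)/\mathbb E\Pi_j$ studied by RWC equals $\mathbb EV/\mathbb EV_1\ge\mathbb EV/v$ for every null $j$. With $M=31$, $\eta=1/2$, ten folds and $\pi\approx0.40$, its limit is about $1.48$ for large $v$.

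**Small values of $v$.** Take $\eta=1/2<q$ and let $M\to\infty$ in (5). By dominated convergence the limit is $u/q$, where $\mathbb P(G>u)=1/(2q)$.

For $v=1$ this equals $\log(2q)/q\le\log2$, which is consistent with the conservative behavior RWC observed at small $v$. For $v=5$ and $q=3/4$, we have $\mathbb P(G>3.8)>0.667$, so the limit exceeds $5.06$. The ratio is therefore already above one at $v=5$.

## 6 Discussion

Our results do not contradict the theorems of RWC. They show that the smaller bounds used for tuning need additional assumptions, and that the PFER bound $v$ for a majority vote can fail in a standard Gaussian model. Without such assumptions, the right calibrations are $\gamma v$ for the PFER and, for large $M$, $\alpha_k$ for the $k$-FWER.

**Future work.** We have not determined the exact $k$-FWER at a fixed $M$, and we have not treated the randomized filter for non-integer $v$. Theorem 4 uses dense signals and $n\gg p\log^2p$. The worst case of the cross-validated Lasso in sparse models with $p>n$ is not addressed here.

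## A Proofs of the main results

### A.1 Proof of Theorem 1

Let $\mathbb B=\{0,1\}^{\mathbb N}$, with coordinatewise addition $\oplus$ modulo 2 and the uniform law. We use additive secret sharing with one secret per authorized set, as in Ito, Saito and Nishizeki (1987). The fact we need is this: if $p$ elements of $\mathbb B$ are uniform subject to a given sum, then any $p-1$ of them are i.i.d. uniform.

**Coding the features.** Let $C=\{\pm1\}^p$. Let $\mathcal X_j$ be the space of triples $(e,f,z)$ with
$$
e\in\{\pm1\},\qquad f:\{c\in C:c_j=e\}\to\mathbb B,\qquad z\in\mathbb B,
$$
equipped with the uniform law. Atomless standard probability spaces are Borel isomorphic (Kechris, 1995, Theorem 17.41). We may thus assume that the $X_j=(s_j,f_j,z_j)$ are independent and uniform on $\mathcal X_j$.

Choose a measurable $\delta$ such that $\delta(U^\circ)\overset d=D$ for $U^\circ$ uniform on $\mathbb B$. With $s=(s_1,\dots,s_p)$, define
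$$
U(X)=f_1(s)\oplus\dots\oplus f_p(s),\qquad d(X)=\delta(U(X)).
$$
The map $d$ does not depend on $\kappa$, and $(s,U(X))$ is uniform on $C\times\mathbb B$.

**The joint law of $(X,\tilde X)$.** Let $W^\circ\mid U^\circ\sim\kappa(\cdot\mid\delta(U^\circ))$, and let $\nu(\cdot\mid w)$ be the law of $U^\circ$ given $W^\circ=w$. Fix a Borel injection $\iota:\mathbb R\to\mathbb B$. Products of vectors below are coordinatewise.

1. Draw $B\overset d=W^\circ$.
2. Independently for each $c\in C$, draw $U_c\sim\nu(\cdot\mid Bc)$. Then draw shares $F_1(c),\dots,F_p(c)$ uniformly subject to having sum $U_c$.
3. Draw independent uniform $z_j^+\in\mathbb B$, and put $z_j^-=z_j^+\oplus\iota(B_j)$.
4. For $e=\pm1$, put $x_j^e=\big(e,\ F_j|_{\{c:\,c_j=e\}},\ z_j^e\big)$.
5. Draw an independent uniform $s\in C$. Put $X_j=x_j^{s_j}$, $\tilde X_j=x_j^{-s_j}$ and $W=Bs$.

Exchanging $X_j$ and $\tilde X_j$ amounts to negating $s_j$, so it preserves the law of $(X,\tilde X)$. Writing $\tilde X_j=(\tilde s_j,\tilde f_j,\tilde z_j)$, we also have
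$$
W_j=\iota^{-1}(z_j\oplus\tilde z_j)\,\frac{s_j-\tilde s_j}2,
$$
where $\iota^{-1}$ is set to zero outside the range of $\iota$. This is an antisymmetric function of $(X_j,\tilde X_j)$, so $W$ is a flip-sign statistic.

**The law of $(X,W)$.** Since $B$ is sign-symmetric, $W=Bs$ is independent of $s$ and has the law of $W^\circ$. Given $(B,s)$, we have $U_s\sim\nu(\cdot\mid W)$. Therefore
$$
(U_s,W)\overset d=(U^\circ,W^\circ),\quad\text{independently of }s. \tag{6}
$$

Now condition on $B$, $s$ and all the $U_c$. The vector $X$ contains one of $z_j^\pm$ for each $j$, and at most $p-1$ shares of each $U_c$ with $c\ne s$. These are i.i.d. uniform. Independently of them, it contains the $p$ shares of $U_s$, which are uniform subject to their sum.

The conditional law of $X$ is therefore the uniform law on $\prod_j\mathcal X_j$, conditioned to have sign vector $s$ and $U(X)=U_s$. By (6), the pair $(s,U_s)$ is uniform, so $X$ is uniform, as required.

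The conditional law just described depends only on $(s,U_s)$. Thus $X$ and $W$ are independent given this pair, which is itself a function of $X$. By (6), $W\mid X\sim\kappa(\cdot\mid d(X))$.

Take the conditional law of $\tilde X$ given $X$ as the sampler, and compute $W$ from the first row. ∎

### A.2 Proof of Theorem 3(b)

Let $(K,N)$ satisfy (3), and assume $\epsilon<1$. With probability $\epsilon/2$, replace the pair by $(Z,Z)$. This preserves (3) and changes the law of $K$ by at most $\epsilon/2$. Every $k\ge0$ now lies in the support of $K$.

If $\eta<1$, the added component makes $\mathbb E[(N-\eta K)\mathbf 1\{K=k\}]$ strictly positive, so $a_k>\eta$ for every $k\ge1$. If $\eta=1$, then $a_k=1$. In both cases $b(a_k)\to1$ as $M\to\infty$.

Use the instances of Lemma 1, with $M$ large enough that $r\ge2$. Given $|\mathcal P|=k$, the probability that some feature outside $\mathcal P$ is selected twice is at most $p\binom M2O(p^{-2})$, which tends to zero. A union bound over the members of $\mathcal P$ then gives
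$$
\limsup_{p\to\infty}\mathbb P(\hat S\ne\mathcal P)\le\sum_{k\ge1}\mathbb P(K=k)\min\big\{1,\ k(1-b(a_k))\big\}.
$$
By dominated convergence, the right side is below $\epsilon/4$ for all large $M$. Lemma 1(i) completes the proof. ∎

### A.3 Proof of Corollary 2

By Theorem 3, it suffices to show that the maximum of $\mathbb P(K\ge k)$ over feasible laws is $\alpha_k$. After a truncation, this is the usual duality for tail averages (Rockafellar and Uryasev, 2000).

**Upper bound.** On $\{K\ge k\}$ we have $N\wedge k\ge kN/K$, so $\mathbb E[N\wedge k\mid K]\ge\eta k$ there. For every real $t<\eta k$, it follows that
$$
(\eta k-t)\,\mathbb P(K\ge k)\le\mathbb E\big[(N\wedge k-t)\mathbf 1\{K\ge k\}\big]\le\mathbb E(Z\wedge k-t)_+. \tag{7}
$$
For an integer $t\ge0$, the right side equals $\sum_{i=t+1}^k\mathbb P(Z\ge i)$.

**Attainment.** Let $U$ be uniform on $[0,1)$. Let $Q$ be the nonincreasing right-continuous step function with $Q(U)\overset d=Z\wedge k$. Let $a$ be the largest number in $[0,1]$ such that $\int_0^aQ\ge\eta ka$. The pair
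$$
K=k\,\mathbf 1\{U<a\},\qquad N=Q(U)\,\mathbf 1\{U<a\}
$$
satisfies (3), and $\mathbb P(K\ge k)=a$.

If $a=1$, we are done. Otherwise, maximality gives $\int_0^aQ=\eta ka$ and $t:=Q(a)<\eta k$. For this integer $t$,
$$
\mathbb E(Z\wedge k-t)_+=\int_0^a(Q-t)=a(\eta k-t),
$$
so $a\ge\alpha_k$. ∎

**Comparison with convex-function bounds.** Let $\varphi$ be convex, nonnegative and nondecreasing, with $\varphi(k)>0$. Take a supporting line at $k$. If its slope is zero, then $\mathbb E\varphi(Z/\eta)/\varphi(k)\ge1$. Otherwise there is a $t<\eta k$ such that $\varphi(x/\eta)/\varphi(k)\ge(x-t)_+/(\eta k-t)$ for all $x$. Hence
$$
\frac{\mathbb E\varphi(Z/\eta)}{\varphi(k)}\ge\frac{\mathbb E(Z-t)_+}{\eta k-t}>\frac{\mathbb E(Z\wedge k-t)_+}{\eta k-t}\ge\alpha_k .
$$
The last step is (7), applied to the maximizing law.

### A.4 Proof of Theorem 4

For a single run, put $A=[\mathbf X,\tilde{\mathbf X}]/\sqrt n$ and $\mu=\sqrt n(\beta,0)$. Let $\hat u(\lambda)=\sqrt n\,\hat\theta(\lambda)$ be the fit on all rows, and let $S_\lambda$ denote coordinatewise soft thresholding. The next two lemmas hold under the assumptions of the theorem and are proved in Appendix B.

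**Lemma 2.** $\hat\lambda\to\lambda_*$ *in probability.*

**Lemma 3.** *For every fixed $\Lambda$,*
$$
\sup_{0\le\lambda\le\Lambda}\big\|\hat u(\lambda)-S_\lambda(\mu+A^\top\varepsilon)\big\|_\infty=O_P\big(\sqrt{p\log p/n}\big).
$$

**Proof of (a).** Multiply all statistics by $\sqrt n$, which does not change the selections. Put
$$
g_j^0=\mathbf X_j^\top\varepsilon/\|\varepsilon\|,\qquad g_j^m=(\tilde{\mathbf X}_j^m)^\top\varepsilon/\|\varepsilon\|\quad(1\le m\le M).
$$
These variables are i.i.d. $\mathcal N(0,1)$. Define $t$ by $|\mathcal H_0|\,\mathbb P(|g|>t)=1$, so that $t\sim\sqrt{2\log p}$.

We have $\|\varepsilon\|/\sqrt n=1+O_P(n^{-1/2})$ and $p\log^2p/n\to0$. The two lemmas therefore give, uniformly over nulls $j$ and runs $m$,
$$
W_j^m=(|g_j^0|-\hat\lambda_m)_+-(|g_j^m|-\hat\lambda_m)_++o_P(1/t). \tag{8}
$$
In particular, all null statistics are $O_P(\sqrt{\log p})$. The same lemmas give $W_j^m\ge\log p-O_P(\sqrt{\log p})$ uniformly over non-nulls. With probability tending to one, the non-nulls are thus read first and are all positive.

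**Proof of (b).** For null $j$ and $0\le\ell\le M$, let $\Gamma_j^\ell=\exp\{-t(|g_j^\ell|-t)\}$. Mills' ratio gives $|\mathcal H_0|\,\mathbb P(\Gamma_j^\ell\le x)\to x$ for each $x>0$.

Fix $c>0$. For each $\ell$, consider the points $\Gamma_j^\ell\le c$, marked by $(|g_j^{\ell'}|)_{\ell'\ne\ell}$. The probability that some $j$ contributes two such points is $O(1/p)$. By the Poisson limit theorem for independent rare events, these $M+1$ marked processes converge jointly in law to independent unit-rate Poisson processes on $(0,c]$, with i.i.d. marks distributed as $|g|$.

In particular, there are $O_P(1)$ points, their marks are $O_P(1)$, and the marks are bounded away from $\lambda_*$ in probability.

Run $m$ reads the nulls in increasing order of
$$
\Delta_j^m=\exp\{-t(|W_j^m|+\hat\lambda_m-t)\}.
$$
By (8), $|W_j^m|+\hat\lambda_m\le\max\{|g_j^0|,|g_j^m|,\hat\lambda_m\}+o_P(1/t)$. With probability tending to one, $\Delta_j^m\le c/2$ therefore implies $\Gamma_j^0\le c$ or $\Gamma_j^m\le c$. For these indices, (8) and Lemma 2 leave three cases.

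- If $\Gamma_j^0\le c$ and $|g_j^m|<\lambda_*$, then $W_j^m>0$ and $\Delta_j^m=\Gamma_j^0(1+o_P(1))$.
- If $\Gamma_j^m\le c$ and $|g_j^0|<\lambda_*$, then $W_j^m<0$ and $\Delta_j^m=\Gamma_j^m(1+o_P(1))$.
- If the relevant mark $y$ exceeds $\lambda_*$, the point is multiplied by $\exp\{t(y-\hat\lambda_m)+o_P(1)\}$. Hence $\Delta_j^m\to\infty$ in probability.

In the limit, the negative statistics of run $m$ form a Poisson process of rate $q$. Its $v$-th point is $G_m/q$, where the $G_m$ are i.i.d. $\mathrm{Gamma}(v,1)$ and independent of process $0$. A point $x$ of process $0$ is selected in run $m$ exactly when its $m$-th mark is below $\lambda_*$ and $x<G_m/q$.

The limit has no ties. On the event $\max_mG_m/q<c/2$, all selections are thus almost surely continuous functions of the marked processes on $(0,c]$. Letting $c\to\infty$ shows that $V$ converges in law to the number $V_\infty$ of points selected at least $r$ times.

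Given $G_1,\dots,G_M$, the variable $V_\infty$ is Poisson with mean
$$
\Theta=\frac1q\int_0^\infty\mathbb P\Big(\mathrm{Bin}\big(\#\{m:G_m>u\},q\big)\ge r\ \Big|\ G_1,\dots,G_M\Big)\,du .
$$
Taking expectations gives the integral in (5). Since $V\le\sum_mV_m$ and $V_m\le_{\rm st}Z$, the second moment of $V$ is bounded. Hence $\mathbb EV\to\mathbb EV_\infty$.

**Proof of (c).** The formula for $\Theta$ gives
$$
\frac{b(q)}q\min_mG_m\le\Theta\le\frac{b(q)}q\max_mG_m .
$$
Moreover, $\mathbb E\max_m|G_m-v|\le\sqrt{Mv}$. This proves the stated inequality and shows that $\Theta/v\to b(q)/q$ in mean. Since $\mathbb E(V_\infty-\Theta)^2=\mathbb E\Theta=O(v)$, the same limit holds in probability for $V_\infty/v$.

**Proof of (d).** Given $q\in[1/2,1)$, define $\lambda_*$ and $\tau$ by the last two equations in (4). Since $\sigma\le\sqrt2$, we have $\tau\ge0.674/\sqrt2>0.47$. Consequently $\psi(\tau)\le\psi(0.47)<0.42<\tau$. Thus $\pi=2\psi(\tau)/(\tau+\psi(\tau))$ lies in $(0,1)$ and solves the first equation.

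If $r>M/2$, then $r-1\ge M-r$, so $b'(q)\propto q^{r-1}(1-q)^{M-r}$ is nondecreasing on $[0,1/2]$. As $b(0)=0$, the ratio $b(q)/q$ is also nondecreasing there. By continuity, its supremum over $[1/2,1)$ equals $\gamma$. Part (c) completes the proof. ∎

## B Proofs of auxiliary lemmas

### B.1 Proof of Lemma 1

Since $N\le_{\rm st}Z$, we can realize $(K,N)$ together with i.i.d. fair signs $\xi_1,\xi_2,\dots$ so that $N\le Z$, where $Z$ counts the plus signs before the $v$-th minus sign. Let $\rho$ be an independent uniform permutation of $[p]$, and put
$$
W^\circ_{\rho(i)}=(p+1-i)\,\xi_i .
$$
The vector $W^\circ$ is sign-symmetric. The set $S^\circ$ that $v$-knockoffs selects from it has at most $Z$ elements.

Let $E_p=\{Z+v+K\le p\}$. On $E_p$, take the first $N$ positions with a plus sign and the last $K-N$ positions of $[p]$, and let $\mathcal P^\circ$ be their image under $\rho$. Then $|\mathcal P^\circ|=K$ and $|S^\circ\cap\mathcal P^\circ|=N$. Off $E_p$, let $\mathcal P^\circ$ be empty.

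Apply Theorem 1 with $D=\mathcal P^\circ$, with $\kappa$ the law of $W^\circ$ given $\mathcal P^\circ$, and with $Y$ independent of $X$. Set $\mathcal P=d(X^{(1)})$. Part (i) holds because $\mathbb P(E_p)\to1$.

The law of $(S^\circ,\mathcal P^\circ)$ is invariant under relabeling the features. Given a pool of size $k\ge1$, each member is therefore selected with probability
$$
a_{k,p}=\mathbb E[N\mid K=k,E_p]/k\ \to\ a_k .
$$
Given a pool of size $k\ge0$, each other feature is selected with probability at most
$$
\frac{\mathbb E\big[Z\ \big|\ |\mathcal P^\circ|=k\big]}{p-k}\le\frac v{(p-k)\,\mathbb P(|\mathcal P^\circ|=k)}=O(1/p).
$$
This proves (ii). ∎

### B.2 Preliminaries on the Lasso

Let $H$ be symmetric, of dimension at most $2p$, with $\|H-I\|\le1/2$. Let $h(\zeta,\lambda)$ minimize
$$
\tfrac12h^\top Hh-\zeta^\top h+\lambda\|\mu+h\|_1 .
$$
The optimality condition is $\zeta-Hh\in\lambda\,\partial\|\cdot\|_1(\mu+h)$. Together with monotonicity of the subdifferential, it gives
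$$
\mu+h=S_\lambda\big(\mu+\zeta-(H-I)h\big),\qquad\|h\|\le2\big(\|\zeta\|+\lambda\sqrt{2p}\big), \tag{9}
$$
$$
\|h(\zeta,\lambda)-h(\zeta',\lambda')\|\le2\big(\|\zeta-\zeta'\|+|\lambda-\lambda'|\sqrt{2p}\big). \tag{10}
$$

We also use a standard bound (Davidson and Szarek, 2001). If $B$ is an $m\times2p$ matrix with i.i.d. $\mathcal N(0,1)$ entries and $p/m\to0$, then $\|B^\top B/m-I\|=O_P(\sqrt{p/m})$.

### B.3 Proof of Lemma 2

Fix a fold $J$ with complement $T$. Subscripts on $A$ denote sets of rows in this proof. The error $h=h(\lambda)$ of the rescaled Lasso trained on $T$ is as in Section B.2, with
$$
H=\sigma^2A_T^\top A_T,\qquad\zeta=\sigma^2A_T^\top\varepsilon_T .
$$
Put $y=A_J^\top\varepsilon_J$. Given $\varepsilon$, the vectors $\zeta$ and $y$ are independent. They have i.i.d. centered normal entries, with variances tending in probability to $\sigma^2$ and $1/L$.

Up to the constant $\|\varepsilon_J\|^2$, the held-out error is
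$$
C_J(\lambda)=\|A_Jh\|^2-2y^\top h=\big(1/L+o_P(1)\big)\|h\|^2-2y^\top h,
$$
uniformly in $\lambda$.

**Bounded penalties.** Fix $\Lambda$ and let $h^0(\lambda)=S_\lambda(\mu+\zeta)-\mu$. By (9),
$$
\sup_{\lambda\le\Lambda}\|h-h^0\|\le\|H-I\|\sup_{\lambda\le\Lambda}\|h\|=o_P(\sqrt p).
$$
Since $\|\zeta\|_\infty=O_P(\sqrt{\log p})$, with probability tending to one we have $h_j^0=\zeta_j-\lambda\,\mathrm{sign}(\mu_j)$ for all non-null $j$ and all $\lambda\le\Lambda$.

For fixed $\lambda$, we have $y^\top h^0=O_P(\sqrt p)$, and the law of large numbers gives
$$
\|h^0\|^2/p\ \to\ R(\lambda):=\pi(\sigma^2+\lambda^2)+(2-\pi)\,\mathbb E(\sigma|g|-\lambda)_+^2 .
$$
The map $h^0$ is $\sqrt{2p}$-Lipschitz in $\lambda$. Hence $\|h^0\|^2/p$ and $y^\top h^0/p$ are $O_P(1)$-Lipschitz on $[0,\Lambda]$. It follows that $C_J/p\to R/L$ uniformly on $[0,\Lambda]$, in probability. The function $R$ is strictly convex, and (4) says that $R'(\lambda_*)=0$.

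**Large penalties.** Let $\lambda>\Lambda$, and take $p$ with $\log p\ge\Lambda$. For each non-null $j$, either the fitted coefficient is zero and $|h_j|\ge\Lambda$, or $|(\zeta-Hh)_j|=\lambda$. On the event $\|H-I\|\le1/2$, this gives
$$
\Lambda\sqrt{\lfloor\pi p\rfloor}\le\|h\|+\|\zeta-Hh\|\le\|\zeta\|+\tfrac52\|h\| .
$$
With probability tending to one, $\|\zeta\|$ and $\|y\|$ are at most $3\sqrt p$. For a sufficiently large constant $\Lambda>\lambda_*$, we therefore have, with probability tending to one,
$$
C_J(\lambda)\ge\frac{\|h\|^2}{2L}-6\sqrt p\,\|h\|>pR(0)\qquad\text{for all }\lambda>\Lambda .
$$

Summing over the folds shows that $\hat\lambda\le\Lambda$ with probability tending to one. Uniform convergence on $[0,\Lambda]$ then gives $\hat\lambda\to\lambda_*$. ∎

### B.4 Proof of Lemma 3

We use a leave-one-column-out argument, as in Javanmard and Montanari (2018). Subscripts on $A$ now denote columns. Put
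$$
\Xi=A^\top A-I,\qquad\zeta=A^\top\varepsilon,\qquad h=\hat u(\lambda)-\mu .
$$
Then $\|\Xi\|=O_P(\sqrt{p/n})$, $\|\zeta\|=O_P(\sqrt p)$ and $\|\zeta\|_\infty=O_P(\sqrt{\log p})$. By (9), it suffices to bound $\|\Xi h\|_\infty$. The deterministic inequalities below hold on the event $\|\Xi\|\le1/4$, whose probability tends to one.

Let $h^{(j)}(\lambda)$ be the error of the Lasso with design $A_{-j}$ and response $A_{-j}\mu_{-j}+\varepsilon$. It is a function of $(A_{-j},\varepsilon)$. The vector $h_{-j}$ solves the same problem with $\zeta_{-j}$ replaced by $\zeta_{-j}-A_{-j}^\top A_jh_j$. Thus (10) gives
$$
\|h_{-j}-h^{(j)}\|\le2\|\Xi\|\,|h_j| .
$$
With $e_j(\lambda)=A_j^\top A_{-j}h^{(j)}(\lambda)$, it follows that
$$
|(\Xi h)_j|\le\big(\|\Xi\|+2\|\Xi\|^2\big)|h_j|+|e_j|\le2\|\Xi\|\,|h_j|+|e_j| .
$$
By (9), $|h_j|\le|\zeta_j|+\Lambda+|(\Xi h)_j|$. Therefore
$$
|(\Xi h)_j|\le4\|\Xi\|\big(\|\zeta\|_\infty+\Lambda\big)+2|e_j| . \tag{11}
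$$

Given $(A_{-j},\varepsilon)$, the variable $e_j(\lambda)$ is centered normal with variance $\|A_{-j}h^{(j)}\|^2/n$. By (9), $\|A_{-j}h^{(j)}\|=O_P(\sqrt p)$ uniformly in $j$ and $\lambda\le\Lambda$.

Apply a union bound to the standardized variables, over all $j$ and a grid of mesh $p^{-1/2}$ in $[0,\Lambda]$. This gives $\max|e_j|=O_P(\sqrt{p\log p/n})$ on the grid. By (10), $e_j$ changes by $O(\|\Xi\|)$ between grid points. Substituting these bounds into (11) proves the lemma. ∎
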